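# Age-centric Caching with Equal Sizes: The State Graph Is a Nearly Optimal Linear Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-centric caching asks for a schedule of cache updates over $T$ time slots that maximizes a utility decreasing with the age of information (AoI). We study $I$ contents of equal size, a cache that holds $C$ of them, and a backhaul that delivers $L<C$ per slot. This case has been reported to be solvable by a compact minimum-cost flow. We show that the flow model is not exact, and we determine how large an exact model has to be. First, for fixed capacities, a longest-path model on the cache states has $T^{C-L+1}\,\mathrm{poly}(I)$ arcs. Second, this exponent is optimal up to an additive constant. For all fixed capacities with $C-L\ge507$ and every $\delta>0$, there are infinitely many pairs $(I,T)$ with $I\le T^\delta$ for which every exact linear formulation has at least $T^{C-L-505-\delta}$ inequalities. A linear formulation is one in which the utilities enter only the objective, and do so linearly. The bound needs no complexity assumption. Third, the problem is W[1]-hard in the cache capacity, and, for the same fixed capacities, running time $T^{C-L-506}\,\mathrm{poly}(I)$ would give an exponential speedup for satisfiability with clauses of unbounded width. Finally, the lower bounds carry over to cyclic schedules.

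## 1 Introduction

Age of information (AoI) measures how much time has passed since a piece of information was last refreshed [2]. It is a natural performance measure for a cache of dynamic contents [3]. A cached item loses value as it ages, while the backhaul can refresh only a limited number of items at a time.

Ahani, Yuan, and Sun [1] formalized the resulting task as the AoI-driven cache optimization problem (ACOP). They showed that it is NP-hard when the items differ in size. For uniform size, denoted by ACOP$_\mathrm{u}$, they proposed a minimum-cost flow model with $O(IT^2)$ arcs, and concluded that item size determines tractability.

We ask how small an exact model of ACOP$_\mathrm{u}$ can be. The answer is governed by $R=C-L$, the number of items in a full cache that the backhaul cannot refresh in a slot. The direct approach records the ages of these $R$ items, which takes about $T^R$ states. We prove that no linear formulation improves this exponent by more than an absolute constant. Our contributions are as follows.

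- We give a two-item instance on which the flow model of [1] exceeds the true optimum. We replace the model by an exact state graph with $T^{R+1}\,\mathrm{poly}(I)$ arcs for fixed $C$ (Theorem 1).

- We construct instances in which all but 505 of the $R$ ages each store nearly $\log_2T$ bits of a Boolean assignment. It follows that ACOP$_\mathrm{u}$ is W[1]-hard in $C$. For fixed capacities with $R\ge507$, time $T^{R-506}\,\mathrm{poly}(I)$ would solve CNF satisfiability exponentially faster than exhaustive search (Theorem 7).

- As our main result, we prove unconditionally that, for fixed capacities with $R\ge507$, exact linear formulations need $T^{R-505-\delta}$ inequalities in the worst case, even with $I\le T^\delta$ (Theorem 11). This covers every flow network that is independent of the utilities and has arc costs linear in them.

- We extend the lower bounds to cyclic scheduling (Corollary 12).

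We have not tried to optimize the constant 505.

## 2 Related Work

Earlier hardness results for AoI-aware caching use features that ACOP$_\mathrm{u}$ lacks. The reductions in [1] and [4] rely on unequal sizes. The one in [5] has uniform sizes but many caches. The parameterized analysis in [6] concerns static placement in a network of caches. Here there is one cache, all sizes are equal, and no input parameter varies over time. We refer throughout to the arXiv version of [1]. The abstract of the journal version also states polynomial-time solvability for uniform size.

For $L=1$ and $C=I$, ACOP$_\mathrm{u}$ read backward in time is finite-horizon planning for recharging bandits [7]. The infinite-horizon problem is NP-hard [8]. The related pinwheel problem is strongly NP-hard [9] and PSPACE-complete [10], and it has a strongly NP-complete finite variant [11]. These results do not bound the exponent for a fixed capacity. Indeed, pinwheel scheduling is fixed-parameter tractable in the number of tasks [12].

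Our construction borrows several devices. Congruence arguments for exactly periodic jobs appear in [13]. In [10], rigid jobs with prime periods label the slots, and averaging produces a window without defects. Packing many Boolean variables into one large-domain variable is standard in fine-grained complexity [14], and tight conditional bounds for multi-machine scheduling are given in [15]. The exponential time hypotheses have recently been challenged (see the discussion in [16]). We therefore state our running-time bound as an implication, and our main result uses no such hypothesis.

Lower bounds for linear formulations rest on nonnegative rank [17], [18]. The corruption method of Razborov [19] was extended in [20] to matrices with an additive shift. The disjointness matrices used in these works would lose a constant factor in our exponent. We instead follow Kwan, Sauermann, and Zhao [21], who use a low-degree polynomial of the inner product to obtain polytopes with at most $n$ vertices, dimension $n^{o(1)}$, and extension complexity $n^{1-o(1)}$. Since the cache starts empty, we need a version that tolerates additive errors. It relies on inner products being well spread on large rectangles, a phenomenon established by Rao and Yehudayoff [22]. We prove the form we need by the tensorization method of [23].

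## 3 Preliminaries

### 3.1 System Model

There are $I$ items of unit size, and the time slots are $0,\dots,T-1$. The cache is initially empty and holds at most $C$ items. At most $L$ items are downloaded per slot, where $1\le L<C$. We write $R=C-L$.

An item has age zero in a slot in which it is downloaded, and its age then grows by one per slot. Item $i$ yields utility $f_i(a)$ in a slot in which it is cached with age $a$, and zero when it is absent. Each $f_i$ is nonnegative and nonincreasing, and is given as a table of $T$ values. We call $\boldsymbol f=(f_1,\dots,f_I)$ a *profile*, and denote the maximum total utility by $\mathrm{OPT}(\boldsymbol f)$.

A *copy* of item $i$ is the run of slots from a download of $i$ until just before its next download or its eviction, or until the horizon ends. A copy of length $\ell$ earns $F_i(\ell)=\sum_{a<\ell}f_i(a)$. A schedule is thus a collection of copies such that copies of the same item are disjoint, at most $L$ copies start in any slot, and at most $C$ copies cover any slot.

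A *linear formulation* for $(I,T,C,L)$ consists of a polytope $\mathcal Z$ and a linear map $\boldsymbol f\mapsto\boldsymbol c(\boldsymbol f)$ such that
$$\max_{\boldsymbol z\in\mathcal Z}\ \boldsymbol c(\boldsymbol f)\cdot\boldsymbol z=\mathrm{OPT}(\boldsymbol f)\quad\text{for every profile }\boldsymbol f .$$
Its *size* is the number of inequalities describing $\mathcal Z$. Equations and auxiliary variables are free. Only the optimal value has to be correct, so the points of $\mathcal Z$ need not represent schedules.

Notation: $\|t\|_W$ is the distance from $t$ to the nearest multiple of $W$.

**Remark 1.** The flow model of [1] does not always give the optimal value. Let $I=C=T=2$, $L=1$, $f_1=(3,2)$, and $f_2=(1,0)$. The download sequences $(1,1),(1,2),(2,1),(2,2)$ earn at most $6,6,4,2$, respectively. In the notation of [1], send one flow unit along each of the paths
$$n_0,m_0,\alpha_{110},\alpha_{121},n_2\qquad\text{and}\qquad n_0,n_1,m_1,\alpha_{120},n_2 .$$
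This flow is feasible and earns $8$, because item 1 is counted at two ages in the second slot. Hence the conversion of flows into schedules in [1, Lemma 3] fails. $\square$

### 3.2 State Graph

The following dynamic program is our reference solution.

**Theorem 1.** *ACOP$_\mathrm{u}$ is a longest-path problem in an acyclic graph with at most $T^{R+1}(I+1)^{C+R}$ arcs, and it has a linear formulation of at most this size.*

*Proof.* Suppose a slot has more than $R$ cached items of positive age. Then fewer than $L$ items are downloaded in it, so one of the older items can be downloaded again. No age increases. By repeating this step, we obtain an optimal schedule with at most $R$ items of positive age in every slot.

A *state* lists these items and their ages, so there are at most $(IT)^R$ states. Create a node for each slot and state, and a terminal node $(T,\emptyset)$. An arc leaving a node selects at most $L$ items outside the state to download. It also selects at most $R$ of the cached items to form the next state, with their ages increased by one. Its length is the utility of the slot.

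The paths from $(0,\emptyset)$ to $(T,\emptyset)$ are exactly the schedules described above. The polytope of unit flows between these nodes is the convex hull of the paths, and it needs one inequality per arc. $\blacksquare$

## 4 Problem Complexity Analysis

Assume $R\ge506$, and let $K=R-505$. Consider $N=Kb$ Boolean variables $x_{r,j}$, where $1\le r\le K$ and $0\le j<b$. A *query* consists of a set $\mathcal A$ of literals on distinct variables and a nonempty set $\mathcal Y\subseteq\{0,\dots,N\}$. It accepts $\boldsymbol x$ if the number of true literals in $\mathcal A$ belongs to $\mathcal Y$. Clauses are a special case. Given $M\ge1$ queries, we call $\boldsymbol x$ *accepted* if all of them accept it.

We turn the queries into an instance of ACOP$_\mathrm{u}$. A good schedule will keep $L+502$ items in the cache permanently, and their downloads restrict when the other $K+3$ cache positions can change content. Of these positions, $K$ follow periodic patterns whose phases store $\boldsymbol x$. Two more form a clock. The last one, the *walker*, runs a program that checks the queries. It reads the clock and the phases through the rule that one item cannot occupy two positions at once, which is the rule missing from the flow model in Remark 1.

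### 4.1 Types and Residues

We use eight item types and four *lanes*. Lane $c$ has a modulus $p_c$ and assigns to each type $\chi$ the residue $\rho_c(\chi)$ below.

| $c$ | $p_c$ | $\mathsf g_1$ | $\mathsf g_2$ | $\mathsf g_3$ | $\alpha$ | $\beta$ | $\mathsf h_1$ | $\mathsf h_2$ | $\mathsf h_3$ | $\mathsf h_4$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 7 | 1 | −3 | −3 | −3 | −3 | −1 | −3 | −3 | −3 |
| 2 | 9 | −2 | 1 | −2 | −2 | −2 | −2 | −1 | −2 | −2 |
| 3 | 11 | 2 | 2 | 1 | 2 | 2 | 2 | 2 | −1 | 2 |
| 4 | 487 | 1 | 2 | 4 | 8 | 16 | −81 | −81 | −81 | −31 |

Let $\Sigma_c=\{\mathsf g_c,\mathsf h_c\}$ for $c\le3$, and let $\Sigma_4=\{\mathsf g_1,\mathsf g_2,\mathsf g_3,\alpha,\beta,\mathsf h_4\}$.

**Lemma 2.** *A nonempty multiset of at most $|\Sigma_c|$ types has $\rho_c$-sum divisible by $p_c$ if and only if it equals $\Sigma_c$.*

*Proof.* For $c\le3$, inspect the sums of one or two entries. For $c=4$, the sum lies in $[-486,96]$, so it has to be zero. Five positive entries cannot cancel $-81$, and three cannot cancel $-93$. Since $62$ has five ones in binary, it is not a sum of at most four powers of two. Thus there is exactly one negative entry, namely $-31$, and the others form the binary expansion of $31$. $\blacksquare$

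Put $Q=4p_1p_2p_3p_4$. Let $\rho(\chi)\in\{1,\dots,Q\}$ be divisible by four and congruent to $\rho_c(\chi)$ modulo $p_c$ for every $c$. The row sums over $\Sigma_4$ are $-14,-9,11,0$, so
$$\sum_{\chi\in\Sigma_4}\rho(\chi)\equiv0\pmod Q.\tag{1}$$

### 4.2 The Program

Choose $\kappa_3\in\{1,\dots,Q\}$ congruent to $\rho(\mathsf g_3)+\rho(\mathsf h_3)$ modulo $Q$, and define
$$u=4Q,\quad b'=b+\lceil\log_2K\rceil,\quad G=u2^{b'},\quad w=2\kappa_3G,\quad V=12KG+1,$$
$$W_3=\kappa_3V=6Kw+\kappa_3,\qquad H=uW_3,\qquad\Delta=(N+1)H .$$

The program is a sequence of *menus*, each of which is a set of integer increments. A query $(\mathcal A,\mathcal Y)$ contributes the following menus, in order.

1. $\{\Delta\}$, $\{-\Delta\}$.
2. For $r=1,\dots,K$:
   - (a) For $j=0,\dots,b-1$, the menu $\{n^-H,\ 2^ju+n^+H\}$. Here $n^-,n^+\in\{0,1\}$ indicate whether $\neg x_{r,j}$ and $x_{r,j}$, respectively, belong to $\mathcal A$. The two choices stand for $x_{r,j}=0$ and $x_{r,j}=1$.
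   - (b) $\{(6r-5)w\}$, $\{4w\}$, $\{-(6r-1)w\}$.
3. For $j=0,\dots,b'-1$, the menu $\{0,-2^ju\}$.
4. $\{-yH:y\in\mathcal Y\}$.
5. $\{\Delta\}$, $\{-\Delta\}$.

Concatenate these sequences. Then append menus $\{0\}$ until the length $m$ is a prime larger than $Q$, so that $m=O(MN)$. Denote the menus by $\mathcal S_0,\dots,\mathcal S_{m-1}$. Every increment is a multiple of $u$ and has absolute value at most $\Delta$.

For an assignment $\boldsymbol x$, let
$$\sigma_r(\boldsymbol x)=u\sum_{r'\le r}\sum_{j<b}2^jx_{r',j}\in[0,G),\qquad\pi_r(\boldsymbol x)=(6r-3)w+\sigma_r(\boldsymbol x).$$
An accepted $\boldsymbol x$ determines increments $s_k(\boldsymbol x)\in\mathcal S_k$: follow $\boldsymbol x$ in Step 2, subtract $\sigma_K(\boldsymbol x)$ in Step 3, and let $y$ be the number of true literals in Step 4. These increments add up to zero, and all their partial sums lie in $[0,\Delta]$. Modulo $W_3$, each partial sum either lies in $[0,G)$ or equals $\pi_r(\boldsymbol x)\pm2w$ for some $r$.

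### 4.3 Items and Utilities

Let $\kappa_2$ be the least integer with $\kappa_2V>3\Delta$ and $m\kappa_2\equiv\rho(\mathsf g_2)+\rho(\mathsf h_2)\pmod Q$. Put
$$W_2=m\kappa_2V,\qquad D=\kappa_2H=u\kappa_3\kappa_2V .$$
Let $\kappa_1$ be the least integer with $\kappa_1V\ge2mD$, $\kappa_1\equiv\rho(\mathsf g_1)+\rho(\mathsf h_1)\pmod Q$, and $\kappa_1\equiv-1\pmod m$. Put
$$W_1=\kappa_1V,\qquad P=\kappa_1D=u\kappa_2\kappa_3W_1,\qquad\Lambda=mP .$$
Since $V\equiv1\pmod Q$, we have $W_c\equiv\rho(\mathsf g_c)+\rho(\mathsf h_c)\pmod Q$ for $c\le3$. Both $D$ and $P$ are multiples of $Q$ and of $W_3$. Since $m$ is coprime to $u\kappa_3$, for every integer $n$ we have
$$W_2\mid nD\iff m\mid n,\qquad\text{and in particular}\qquad W_2\mid P+D.\tag{2}$$
Moreover, $\kappa_2=O(N)$, $\kappa_1=O(mN)$, and $V=O(K^22^b)$. Hence
$$2^b\le\Lambda=O(M^2N^62^b).\tag{3}$$

Most items $i$ have a *lifetime* $\ell_i$, which is the intended length of their copies. The *ordinary* items are the following.

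- For $c\le3$, one item of type $\mathsf g_c$, called *gate $c$*. Its lifetime $w_c\equiv\rho(\mathsf g_c)\pmod Q$ is chosen such that
$$\Delta+Q\le W_c-2w_c<\Delta+3Q\quad(c=1,2),\qquad2w-2Q<w_3\le2w-Q.\tag{4}$$
- One item of type $\mathsf h_1$, one of type $\mathsf h_2$, and $K$ of type $\mathsf h_3$. The lifetime for type $\mathsf h_c$ is $W_c-w_c$.
- For $0\le k<m$, an item $\alpha_k$ of type $\alpha$ with lifetime $\rho(\alpha)+kD$.
- For $0\le k<m$ and $s\in\mathcal S_k$, an item $\beta_{k,s}$ of type $\beta$ with lifetime $\rho(\beta)+(m-k)D+s$.
- One item of type $\mathsf h_4$ with lifetime $P-mD-w_1-w_2-w_3-\rho(\alpha)-\rho(\beta)$.

Every item of type $\chi$ has lifetime congruent to $\rho(\chi)$ modulo $Q$. For $\mathsf h_4$, this follows from (1). The lifetime of $\mathsf h_4$ lies strictly between $5W_1$ and $P$, and all other lifetimes lie strictly between $0$ and $W_1$.

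There are also $L+502$ *residents*:

- $L-1$ *pads* with lifetime one;
- for each $c\le4$, a group of $p_c-|\Sigma_c|$ *blockers* with lifetime $4p_c$, making $5+7+9+481=502$ in total;
- one *filler*, which has no lifetime.

Finally, there are $K+3$ *spare* items. Altogether $I=O(MN)+L$.

Set $\mu_i=2$ for residents and $\mu_i=1$ for all other items. For $\ell\ge1$, define
$$F_i(\ell)=P+\mu_i\ell-e_i(\ell),\qquad e_i(\ell)=\begin{cases}|\ell-\ell_i|&\text{if $i$ has a lifetime},\\0&\text{if $i$ is the filler},\\1+\max\{0,\ell-2P\}&\text{if $i$ is spare}.\end{cases}$$
For an item with a lifetime, this means $f_i(0)=P+\mu_i+1-\ell_i$, then $f_i(a)=\mu_i+1$ for $1\le a<\ell_i$, and $f_i(a)=\mu_i-1$ afterward. The filler has values $P+2,2,2,\dots$, and a spare item has values $P,1,\dots,1,0,\dots$. Thus we have a valid profile with integer values at most $P+2$.

Let $U=T(PL+C+L+502)$. The *loss* of a schedule is $U$ minus its utility. Summing $F_i$ over the copies shows that the loss equals
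$$\sum_t\Big[P\,(L-\#\text{downloads in }t)+(C-\#\text{items cached in }t)+\#\text{residents absent in }t\Big]+\sum_{\text{copies}}e_i(\ell).\tag{5}$$
All terms are nonnegative integers. An interval of slots is *clean* if the terms of its slots, and of all copies that meet it, are zero.

**Lemma 3.** *Partition the horizon into windows of length at least $3P$. In a schedule with loss $\lambda$, at most $2\lambda$ windows are not clean.*

*Proof.* A positive slot term affects one window. A copy with term $e\ge1$ has length at most $2P+e\le3Pe$, so it meets at most $e+1\le2e$ windows. $\blacksquare$

### 4.4 From Assignments to Schedules

**Lemma 4.** *Let $\boldsymbol x$ be accepted.*

*(a) There is a two-sided infinite schedule with period $\Lambda$ that is clean everywhere.*

*(b) If $\Lambda$ divides $T$, there is a schedule $S_{\boldsymbol x}$ for horizon $T$ with loss at most $10R^2$.*

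*In both cases, each period contains one copy of each item $\beta_{k,s_k(\boldsymbol x)}$ and no other copy of type $\beta$.*

*Proof.* (a) We specify $K+3$ *tracks*, that is, sequences of back-to-back copies of ordinary items.

The first track is the walker. For $j\in\mathbb Z$, let $k=j\bmod m$ and $d_j=\sum_{k'<k}s_{k'}(\boldsymbol x)$. Round $j$ of the walker starts in slot $jP+d_j$ and uses
$$\mathsf g_3,\ \mathsf g_1,\ \alpha_k,\ \mathsf g_2,\ \mathsf h_4,\ \beta_{k,s_k(\boldsymbol x)}$$
in this order. The lifetimes add up to $P+s_k(\boldsymbol x)$, as required.

Let $\theta_1=w_3$ and $\theta_2=w_3+w_1+\rho(\alpha)$. By $W_1\mid P$ and (2), the walker downloads gate $c\in\{1,2\}$ in slots congruent to $d_j+\theta_c$ modulo $W_c$. For each of these $c$, add a track that alternates between $\mathsf g_c$ and $\mathsf h_c$ and downloads the gate in the slots congruent to $\theta_c-w_c-c$. Relative to this phase, the walker's downloads occur at $d_j+w_c+c$. By (4), this value lies in $[w_c,W_c-w_c]$, so the copies of the gate are disjoint.

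For $r=1,\dots,K$, add a track that alternates between gate 3 and its own item of type $\mathsf h_3$. It downloads the gate in the slots congruent to $\pi_r(\boldsymbol x)-3$ modulo $W_3$. These phases are more than $5w$ apart, so the $K$ tracks neither overlap on the gate nor download in the same slot. The walker downloads gate 3 at $d_j$ modulo $W_3$. By the description of the partial sums in Section 4.2, this is at distance at least $2w-3\ge w_3$ from every phase.

The downloads of the tracks that use $\Sigma_c$ fall in the class $-c$ modulo four. Within that class they occupy $|\Sigma_c|$ classes modulo $4p_c$. Indeed, $4p_c\mid W_c$ for $c\le3$, and $P$, all $d_j$, and all $\pi_r(\boldsymbol x)$ are multiples of $Q$. Give the remaining classes to the blockers of group $c$.

Download the filler in every slot not used so far. Such slots occur whenever the walker holds $\mathsf h_4$. Download the pads in every slot, and never evict a resident. The resulting schedule is clean and has period $\Lambda$.

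(b) The filler, the blockers, and the tracks form $R+1$ sequences of copies. Number them $0,\dots,R$. In sequence $i$, replace everything before its first download after slot $R$ by a single copy starting in slot $i$. Cut off any copy that extends beyond slot $T-1$. In a track, use a spare item private to that track for the new copy and for the cut copy.

Every slot still has $L$ downloads. The slot terms in (5) total at most $R(R+1)$. The modified copies cost at most $R+2\cdot1948$ for a blocker, at most two for a track, and nothing for the filler. As $R\ge506$, the loss is at most $(R+1)(2R+3896)\le10R^2$.

No copy of type $\beta$ is modified, because $w_3>R$ and a round ends exactly at the end of the horizon. $\blacksquare$

### 4.5 From Schedules to Assignments

Let $\mathcal J$ be a clean interval of length at least $3\Lambda$ in any schedule. Obtain $\mathcal J^\circ$ by removing $P$ slots from each end.

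In every slot of $\mathcal J$, the pads and exactly one other item are downloaded. The cache holds all residents and exactly $K+3$ ordinary items. Whenever an ordinary copy ends, another one therefore begins, and the ordinary copies form $K+3$ tracks. If an ordinary copy meets $\mathcal J^\circ$, both it and its successor start in $\mathcal J$.

**Lemma 5.** *Each track has a lane $c$ such that, on $\mathcal J^\circ$, it runs through the types in $\Sigma_c$ in a fixed cyclic order. Lanes 1, 2, and 4 have one track each, and lane 3 has $K$ tracks.*

*Proof.* Within $\mathcal J$, a blocker of group $c$ is downloaded in all slots of one class modulo $4p_c$. Two blockers never share a slot. By the Chinese remainder theorem, blockers of different groups therefore lie in different classes modulo four. There are four groups, so group $c$ occupies exactly one such class, which we call lane $c$. In this lane, the blockers leave $|\Sigma_c|$ residues modulo $p_c$ free. Ordinary lifetimes are multiples of four, so each track stays in one lane.

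Form a directed multigraph on the free residues of lane $c$. It has an arc of type $\chi$ from $v$ to $v+\rho_c(\chi)$ whenever both residues are free. A track in this lane gives a walk with more than six arcs, so the graph has a simple cycle. By Lemma 2, every simple cycle uses each type in $\Sigma_c$ once, and hence visits all vertices.

Fix one such cycle. Any arc can be completed to a simple cycle along it. Therefore the arc has the same tail, head, and type as an arc of the fixed cycle. The graph is thus a single cycle, which proves the first claim.

For $c\in\{1,2,4\}$, there is only one item of type $\mathsf h_c$, and its lifetime exceeds the duration of the rest of the cycle. While one track holds this item, a second track of the lane would need it as well. Hence each of these lanes has at most one track.

A track in lane 3 holds an item of type $\mathsf h_3$ in $W_3-w_3$ out of any $W_3$ consecutive slots. There are $K$ such items, and $(K+1)(W_3-w_3)>KW_3$. Hence lane 3 has at most $K$ tracks. As there are $K+3$ tracks, all four bounds are attained. $\blacksquare$

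A track in lane $c\le3$ therefore has a *phase* $\phi$: it holds gate $c$ in slot $t\in\mathcal J^\circ$ exactly when $(t-\phi)\bmod W_c<w_c$. If another track has a copy of that gate inside $\mathcal J^\circ$, starting in slot $t$, then
$$\|t-\phi\|_{W_c}\ge w_c.\tag{6}$$

**Lemma 6.** *For $n\ge1$, a clean interval of length $(n+2)\Lambda$ determines an accepted assignment $\boldsymbol x$. The interval contains at least $n$ copies of each item $\beta_{k,s_k(\boldsymbol x)}$, $0\le k<m$.*

*Proof.* Divide the track of lane 4 into rounds, each ending with a copy of type $\beta$, and consider the rounds inside $\mathcal J^\circ$. We use only Lemma 5, the lengths of the copies, and the disjointness of copies of the same item. These properties and the conclusion are invariant under reversal of time. We may therefore assume that gate 1 precedes gate 2 in every round.

*The menus are visited in order.* Let round $j$ start in slot $t_j$ and use $\alpha_{k_j}$ and $\beta_{k'_j,s_j}$. Then
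$$t_{j+1}-t_j=P+(k_j-k'_j)D+s_j .$$
Gate $c$ is downloaded in slot $t_j+\theta_c+\iota_ck_jD$. Here $\theta_c$ does not depend on $j$, and $\iota_c\in\{0,1\}$ indicates whether the gate follows $\alpha$ in the round. By assumption, $\iota_1\le\iota_2$. The downloads of gate $c$ in rounds $j$ and $j+1$ are $P+n_cD+s_j$ slots apart, where
$$n_c=\begin{cases}k_j-k'_j&\text{if }\iota_c=0,\\k_{j+1}-k'_j&\text{if }\iota_c=1.\end{cases}$$

For $c=1,2$, (4) and (6) confine these downloads to an arc of length less than $\Delta+3Q\le2\Delta$ modulo $W_c$. Hence $\|P+n_cD\|_{W_c}\le3\Delta$.

For $c=1$, we have $W_1\mid P$, $|n_1|D<W_1/2$, and $D>3\Delta$. Thus $n_1=0$. For $c=2$, we have $P+n_2D\equiv(n_2-1)D\pmod{W_2}$, and both $D$ and $W_2$ are multiples of $\kappa_2V>3\Delta$. Thus $W_2\mid(n_2-1)D$, and (2) gives $n_2\equiv1\pmod m$.

As $n_1\ne n_2$, we must have $\iota_1=0$ and $\iota_2=1$. In every round except possibly the last,
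$$k'_j=k_j,\qquad k_{j+1}\equiv k_j+1\pmod m .$$
These rounds execute the program cyclically. The *displacement* $d_j=t_j-jP$ satisfies $d_{j+1}=d_j+s_j$, with $s_j\in\mathcal S_{k_j}$.

*All queries start and end at the same displacement.* Gate 1 confines $d_j$ to an arc of length less than $\Delta+u$ modulo $W_1$. On the integer line, consecutive translates of this arc are $2w_1>\Delta$ apart, so the displacement never leaves one translate. Differences of displacements are multiples of $u$, and hence are at most $\Delta$.

Every menu $\{\Delta\}$ is therefore entered at the minimum displacement. Subtract this minimum from all $d_j$. In every query, Step 2 then starts at zero and Step 4 ends at zero.

*All queries use the same assignment.* Since $W_3$ divides $P$ and $D$, the walker downloads gate 3 at $d_j$ plus a constant modulo $W_3$. Subtract this constant from the $K$ phases of lane 3. By (6), each phase is then at distance at least $w_3$ from every $d_j$ and from every other phase, on a circle of length $W_3$.

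Consider one complete execution of a query, and let $\boldsymbol x$ be the assignment chosen in Step 2(a). Step 2(b) visits the $2K$ points $\pi_r(\boldsymbol x)\pm2w$. They divide the circle into $K$ arcs of length $4w$, centered at the points $\pi_r(\boldsymbol x)$, and $K$ arcs of length less than $2w+G+Q<2w_3$.

No phase fits in an arc of the second kind. A phase in an arc of the first kind is within $2w-w_3<2Q$ of the center, so each such arc contains at most one phase. Consequently each contains exactly one.

Let another execution, of any query, choose $\boldsymbol x'$. Each $\pi_r(\boldsymbol x)$ is then at distance less than $4Q=u$ from some $\pi_{r'}(\boldsymbol x')$. For $r'\ne r$ the distance exceeds $5w$, so $r'=r$. Both points are multiples of $u$ in $[(6r-3)w,(6r-3)w+G)$, so they coincide. Thus $\sigma_r(\boldsymbol x)=\sigma_r(\boldsymbol x')$ for all $r$, and $\boldsymbol x=\boldsymbol x'$.

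*The assignment is accepted.* In a complete execution of a query, let $y'$ be the number of true literals. Let $\sigma\in[0,G)$ be the amount subtracted in Step 3, and let $y\in\mathcal Y$ be the choice in Step 4. The increments of Steps 2–4 add up to zero, so
$$(y'-y)H+\sigma_K(\boldsymbol x)-\sigma=0 .$$
Since $G<H$, we get $y'=y$ and $\sigma=\sigma_K(\boldsymbol x)$. Hence the query accepts $\boldsymbol x$, and the chosen increments are $s_k(\boldsymbol x)$.

Finally, each round is shorter than $2P$. The rounds inside $\mathcal J^\circ$, excluding the last, therefore cover at least $(n+2)\Lambda-8P$ slots. Any $n'$ consecutive such rounds cover at most $n'P+\Delta$ slots. So there are at least $(n+2)m-9\ge(n+1)m$ of them, and they include $n$ complete executions of the program. $\blacksquare$

### 4.6 Consequences for Algorithms

**Theorem 7.** *Fix $L\ge1$. The following hold for ACOP$_\mathrm{u}$, even with integer utilities of at most $T$.*

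*(a) With $C$ as part of the input, the problem is NP-hard, and it is W[1]-hard in the parameter $C$.*

*(b) Fix $C$ with $R\ge507$. An algorithm with running time $T^{R-506}\,\mathrm{poly}(I)$ would decide the satisfiability of CNF formulas with $N$ variables and $M$ clauses, of any width, in time $2^{(1-1/(R-505))N}\,\mathrm{poly}(N,M)$.*

*Proof.* Set $T=3\Lambda(20R^2+1)$. If an accepted assignment exists, Lemma 4 gives a schedule with loss at most $10R^2$. Conversely, such a schedule has a clean window of length $3\Lambda$ by Lemma 3, and Lemma 6 gives an accepted assignment. By (3), the instance is built in time $2^b\,\mathrm{poly}(N,M)$.

For (a), taking $b=1$ gives a polynomial reduction from satisfiability. To reduce from $K$-Clique on $n$ vertices, take $b=\lceil\log_2n\rceil$, and let each of the $K$ blocks of variables name a vertex. For every two blocks and every two $b$-bit strings that do not name adjacent vertices, add a clause forbidding that combination. This reduction is polynomial, and $C=K+L+505$.

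For (b), add dummy variables so that $K$ divides $N$. Then $T=2^{N/K}\,\mathrm{poly}(N,M)$ and $I=\mathrm{poly}(N,M)$. Since $R-506=K-1\ge1$, the claimed running time follows. $\blacksquare$

## 5 Size of Linear Programming Formulations

We now derive the unconditional bound. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We first adapt the factorization argument of Yannakakis [17] to our definition of a formulation.

### 5.1 Factorization

**Lemma 8.** *Suppose $(I,T,C,L)$ has a linear formulation of size $E$. Take any family of profiles $\boldsymbol f$ with numbers $U_{\boldsymbol f}\ge\mathrm{OPT}(\boldsymbol f)$, and any family of schedules $S$. The matrix whose entries are $U_{\boldsymbol f}$ minus the utility of $S$ under $\boldsymbol f$ has nonnegative rank at most $E+IT+1$.*

*Proof.* Put $\gamma_{i,a}=f_i(a)-f_i(a+1)$, with $f_i(T)=0$. Profiles correspond linearly and bijectively to vectors $\boldsymbol\gamma\in\mathbb R_{\ge0}^{IT}$. Write the utility of $S$ as $\boldsymbol\gamma\cdot\boldsymbol h_S$, and the objective of the formulation as $\boldsymbol\gamma\cdot A\boldsymbol z$.

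Some $\boldsymbol z_S\in\mathcal Z$ satisfies $A\boldsymbol z_S\ge\boldsymbol h_S$. Otherwise, separating $\boldsymbol h_S$ from the closed convex set $A\mathcal Z-\mathbb R_{\ge0}^{IT}$ would give a profile under which $S$ earns more than the optimum.

Let $\boldsymbol\xi_S\in\mathbb R_{\ge0}^E$ list the slacks of the inequalities at $\boldsymbol z_S$. Let $\boldsymbol y_{\boldsymbol f}\ge\boldsymbol0$ be their optimal dual multipliers for profile $\boldsymbol f$. By duality,
$$U_{\boldsymbol f}-\boldsymbol\gamma\cdot\boldsymbol h_S=\big(U_{\boldsymbol f}-\mathrm{OPT}(\boldsymbol f)\big)+\boldsymbol y_{\boldsymbol f}\cdot\boldsymbol\xi_S+\boldsymbol\gamma\cdot(A\boldsymbol z_S-\boldsymbol h_S).$$
This is the required factorization. $\blacksquare$

### 5.2 A Matrix of Nearly Full Nonnegative Rank

Fix $\eta\in(0,1)$ and an integer $\nu\ge2$. In this subsection, $\|\cdot\|_p$ is the usual $\ell_p$ norm.

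**Lemma 9.** *There is $\tau\in(0,1/2]$, depending only on $\eta$ and $\nu$, with the following property. Let $p=1/(1-\tau)$, and let $\omega\ne1$ be a $\nu$-th root of unity. For every $N$ and all functions $\varphi,\psi$ on $\{0,1\}^N$,*
$$\Big|\sum_{\boldsymbol v,\boldsymbol x}\varphi(\boldsymbol v)\psi(\boldsymbol x)\,\omega^{\boldsymbol v\cdot\boldsymbol x}\Big|\le2^{\tau(1+\eta)N}\|\varphi\|_p\|\psi\|_p .$$

*Proof.* Let $B=\begin{pmatrix}1&1\\1&\omega\end{pmatrix}$. We first choose $\tau$ such that
$$\|B\boldsymbol\zeta\|_{1/\tau}\le2^{\tau(1+\eta)}\|\boldsymbol\zeta\|_p\quad\text{for all }\boldsymbol\zeta\in\mathbb C^2.\tag{7}$$
Normalize $|\zeta_0|+|\zeta_1|=1$, and let $h\in[0,1]$ be the entropy of $(|\zeta_0|,|\zeta_1|)$ in bits. Jensen's inequality gives $\|\boldsymbol\zeta\|_p^p\ge2^{-(p-1)h}$, that is, $\|\boldsymbol\zeta\|_p\ge2^{-\tau h}$. Both entries of $B\boldsymbol\zeta$ have modulus at most one, so the left side of (7) is at most $2^\tau$. This proves (7) when $h\le\eta$.

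When $h\ge\eta$, both $\zeta_0$ and $\zeta_1$ are nonzero. The entries of $B\boldsymbol\zeta$ cannot both have modulus one, because $\zeta_1/\zeta_0$ and $\omega\zeta_1/\zeta_0$ cannot both be positive reals. By compactness, the smaller modulus is at most some $\vartheta<1$ depending only on $\eta$ and $\nu$. Choose $\tau\le1/2$ with $1+\vartheta^{1/\tau}\le2^\eta$. The left side of (7) is then at most $2^{\tau\eta}$, and the right side is at least $2^{\tau\eta}$.

Since $p\le1/\tau$, the operator norm from $\ell_p$ to $\ell_{1/\tau}$ is submultiplicative under tensor products. To see this, apply the bound in one coordinate, exchange the two norms by Minkowski's inequality, and apply the bound in the other coordinate. Hence $B^{\otimes N}=(\omega^{\boldsymbol v\cdot\boldsymbol x})$ has norm at most $2^{\tau(1+\eta)N}$. Hölder's inequality completes the proof. $\blacksquare$

Define
$$g=\lfloor N/\nu\rfloor+1,\qquad q(t)=\prod_{j=0}^{g-1}\Big(\frac{t-j\nu}{N}\Big)^2,\qquad q_0=(6\nu)^{-2g}.$$
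On $\{0,\dots,N\}$, the polynomial $q$ takes values in $[0,1]$ and vanishes at the multiples of $\nu$. At any other point of this set, the numbers $t-j\nu$ are distinct nonzero integers. Their product has absolute value at least $g!/2^g\ge(g/6)^g$. Since $g>N/\nu$, it follows that $q(t)\ge q_0$ there.

**Lemma 10.** *There is $c_0>0$, depending only on $\eta$ and $\nu$, such that every matrix $\Psi$ indexed by $\{0,1\}^N\times\{0,1\}^N$ with*
$$0\le\Psi(\boldsymbol v,\boldsymbol x)-q(\boldsymbol v\cdot\boldsymbol x)\le\frac{q_0}{16\nu}$$
*has nonnegative rank at least $c_0\,q_0\,2^{(1-\eta)N}$.*

*Proof.* Write $\Psi$ as a sum of $r$ nonnegative rank-one matrices. Consider a term $\varphi(\boldsymbol v)\psi(\boldsymbol x)$ with total mass $\mu=\|\varphi\|_1\|\psi\|_1$. Its entries are at most two, so $\|\varphi\|_p\|\psi\|_p\le2^\tau\mu^{1-\tau}$. Call the term *large* if
$$\mu\ge\mu_0:=2(2\nu)^{1/\tau}2^{(1+\eta)N}.$$
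For a large term, each sum in Lemma 9 has modulus at most $\mu/(2\nu)$. Averaging over all $\nu$-th roots of unity shows that the term has mass at least $\mu/(2\nu)$ on the pairs with $\nu\mid\boldsymbol v\cdot\boldsymbol x$. The mass of $\Psi$ on these pairs is at most $4^Nq_0/(16\nu)$. Hence the large terms have total mass at most $4^Nq_0/8$.

At least a quarter of all pairs satisfy $\nu\nmid\boldsymbol v\cdot\boldsymbol x$, as one sees by fixing all but the last coordinate of both vectors. Thus $\Psi$ has mass at least $4^Nq_0/4$. The remaining terms must supply the difference, so $r\mu_0\ge4^Nq_0/8$. $\blacksquare$

### 5.3 The Lower Bound

**Theorem 11.** *Fix $L\ge1$ and $C$ with $C-L\ge507$, and let $\delta>0$. There are infinitely many pairs $(I,T)$ with $I\le T^\delta$ for which every linear formulation of ACOP$_\mathrm{u}$ has size at least*
$$T^{\,C-L-505-\delta}.$$

*Proof.* Here $K\ge2$ is fixed, and we let $N=Kb$ grow. Choose $\eta\in(0,1/30)$ such that
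$$2\eta K\le\delta,\qquad\frac{K(1-3\eta)}{1+9\eta K}\ge K-\delta.\tag{8}$$

For every set $\mathcal A$ of at most $2g$ variables, introduce a query with the corresponding positive literals and $\mathcal Y=\{0,\dots,|\mathcal A|\}$. Every assignment is accepted, and $M=\sum_{j\le2g}\binom Nj$. Choose the constant $\nu$ so large that $M$, $4^g$, and $1/q_0$ are all at most $2^{\eta N}$ for large $N$. Build the instance of Section 4 with
$$\Gamma=4^gM,\qquad n=\Big\lceil\frac{16\nu(20R^2+2)\Gamma}{q_0}\Big\rceil,\qquad T=n(n+2)\Lambda .$$

*Profiles.* For $\boldsymbol v\in\{0,1\}^N$, expand $q(\boldsymbol v\cdot\boldsymbol x)$ on the Boolean cube as
$$q(\boldsymbol v\cdot\boldsymbol x)=\sum_{|\mathcal A|\le2g}c_{\mathcal A}(\boldsymbol v)\prod_{x\in\mathcal A}x .$$
As $q$ takes values in $[0,1]$, Möbius inversion gives $|c_{\mathcal A}(\boldsymbol v)|\le4^g$.

Consider the item of type $\beta$ that represents choice $y$ in Step 4 of query $\mathcal A$. Assign to it the *charge* $4^g+c_{\mathcal A}(\boldsymbol v)$ if $y=|\mathcal A|$, and the charge $4^g$ otherwise. All other items have charge zero. The charges lie in $[0,2\Gamma]$, and the items $\beta_{k,s_k(\boldsymbol x)}$, $0\le k<m$, have total charge
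$$\Gamma+q(\boldsymbol v\cdot\boldsymbol x)\ge\Gamma.\tag{9}$$

Let $\varepsilon=1/(2n\Gamma)$. Obtain profile $\boldsymbol f^{\boldsymbol v}$ by lowering each $f_i(0)$ by $\varepsilon$ times the charge of $i$. The reduction is at most one, and items of type $\beta$ have $f_i(0)\ge f_i(1)+1$. The profile therefore remains valid. Every copy now pays $\varepsilon$ times the charge of its item.

*An upper bound on the optimum.* Divide the horizon into $n$ windows of length $(n+2)\Lambda$, and consider any schedule. By Lemma 3, its loss (5) is at least $1/2$ per window that is not clean. By Lemma 6 and (9), the copies inside a clean window pay at least $\varepsilon n\Gamma=1/2$. Therefore
$$\mathrm{OPT}(\boldsymbol f^{\boldsymbol v})\le U-n/2 .$$

*The matrix.* Let $\lambda_{\boldsymbol x}\le10R^2$ be the loss of the schedule $S_{\boldsymbol x}$ from Lemma 4. Its utility under $\boldsymbol f^{\boldsymbol v}$ is
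$$U-\lambda_{\boldsymbol x}-\varepsilon n(n+2)\big(\Gamma+q(\boldsymbol v\cdot\boldsymbol x)\big).$$
Subtract this from $U-n/2$, and multiply by $2\Gamma/(n+2)$. The result is
$$\Psi(\boldsymbol v,\boldsymbol x)=q(\boldsymbol v\cdot\boldsymbol x)+\frac{2\Gamma(\lambda_{\boldsymbol x}+1)}{n+2}.$$
By the choice of $n$, this matrix satisfies the hypothesis of Lemma 10. By Lemma 8, every linear formulation has size
$$E\ge c_0\,2^{(1-2\eta)N}-IT-1 .$$

*Parameters.* We have $n=O(2^{3\eta N})$. For large $N$, (3) gives $2^{N/K}\le T\le2^{N/K+9\eta N}$, and we also have $I\le2^{2\eta N}$. Since $K\ge2$ and $\eta<1/30$, the term $IT$ is negligible, and $E\ge2^{(1-3\eta)N}$. By (8), $I\le T^\delta$ and $E\ge T^{K-\delta}$. $\blacksquare$

**Remark 2.** Since $\delta$ is arbitrary, a factor polynomial in $I$ cannot compensate for a smaller exponent of $T$. For fixed capacities with $R\ge507$, the infimum of the exponents $e$ that admit formulations of size $T^e\,\mathrm{poly}(I)$ thus lies between $R-505$ and $R+1$. In particular, no single polynomial in $I$ and $T$ bounds the size for all capacities. Adding polynomially many nodes, arcs, or linear side constraints that are independent of the utilities cannot repair the flow model in Remark 1. $\square$

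## 6 Extension to Cyclic Schedule

In a cyclic schedule, the slots are taken modulo $T$. A copy starts with a download and may wrap around the end of the cycle. Linear formulations are defined as before, using the cyclic optimum. Identity (5) and Lemma 8 are unchanged.

**Corollary 12.** *Theorems 7 and 11 also hold for cyclic schedules.*

*Proof.* Take $T=\Lambda$. By Lemma 4(a), an accepted assignment gives a cyclic schedule with zero loss. Conversely, repeating a schedule with zero loss gives arbitrarily long clean intervals, and Lemma 6 yields an accepted assignment. The reductions of Theorem 7 therefore apply.

For Theorem 11, use the same charges with $\varepsilon=1/(2\Gamma)$. A schedule with positive loss has utility at most $U-1$. For a schedule with zero loss, Lemma 6 and (9) show that $n+2$ periods carry total charge at least $n\Gamma$, for every $n$. Each period therefore carries charge at least $\Gamma$. Hence the optimum is at most $U-1/2$.

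The schedule of Lemma 4(a) falls short of this bound by exactly $\varepsilon\,q(\boldsymbol v\cdot\boldsymbol x)$. Lemmas 8 and 10 and the parameter estimates apply as before. $\blacksquare$

For an upper bound, take one state graph for each possible state in slot zero, and require the path to return to that state. This gives a cyclic formulation of size $T^{2R+1}\,\mathrm{poly}(I)$ for fixed $C$.

## 7 Conclusions

Equal content sizes do not give age-centric caching a compact exact model. For fixed capacities and an initially empty cache, the state graph has $T^{C-L+1}\,\mathrm{poly}(I)$ arcs, and no linear formulation lowers this exponent by more than an absolute constant. A comparable improvement by any algorithm would give an exponential speedup for CNF satisfiability.

Two questions remain. One is the exact exponent for small values of $C-L$, which our construction does not reach. The other concerns cyclic schedules, where the exponent lies between $C-L-505$ and $2(C-L)+1$.

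## References

[1] G. Ahani, D. Yuan, and S. Sun, "Optimal scheduling of age-centric caching: Tractability and computation," arXiv:2005.00445, 2020. Journal version: *IEEE Trans. Mobile Comput.*, vol. 21, no. 8, pp. 2939–2954, 2022.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates, P. Ciblat, A. Yener, and M. Wigger, "Age-optimal constrained cache updating," in *Proc. IEEE ISIT*, 2017.

[4] G. Ahani and D. Yuan, "Accounting for information freshness in scheduling of content caching," arXiv:1910.13194, 2019.

[5] Z. Yu, T. Deng, Y. Zhao, and D. Yuan, "Multi-cell content caching: Optimization for cost and information freshness," arXiv:2207.12790, 2022.

[6] R. Ganian, F. Mc Inerney, and D. Tsigkari, "Parameterized complexity of caching in networks," arXiv:2412.16585, 2024.

[7] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. IEEE FOCS*, 2018.

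[8] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[9] Y. Kobayashi, B. Lin, and J. Swernofsky, "Dense pinwheel packing is strongly NP-complete," arXiv:2609.20075, 2026.

[10] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869, 2026.

[11] S. Kanellopoulos, C. Pergaminelis, M. Kokkou, E. Markou, and A. Pagourtzis, "Finite pinwheel scheduling: The k-Visits problem," in *Proc. ACM-SIAM SODA*, 2026.

[12] L. Gąsieniec, B. Smith, and S. Wild, "Towards the 5/6-density conjecture of pinwheel scheduling," in *Proc. ALENEX*, 2022.

[13] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[14] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM SODA*, 2010.

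[15] K. Bringmann, A. Dürr, and K. Węgrzycki, "Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling," arXiv:2603.12999, 2026.

[16] K. Jansen, "Precedence constraint scheduling on a fixed number of machines," arXiv:2611.09392, 2026.

[17] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[18] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," arXiv:1111.0837, 2011.

[19] A. A. Razborov, "On the distributional complexity of disjointness," *Theor. Comput. Sci.*, vol. 106, 1992.

[20] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," arXiv:1204.0957, 2012.

[21] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836, 2020.

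[22] A. Rao and A. Yehudayoff, "Anti-concentration in most directions," preprint, 2018.

[23] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.
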